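\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\ctwomod}{\ensuremath{\mathbf{C}^2_{\mathrm{mod}}}}
\newcommand{\wfomc}{\mathsf{WFOMC}}
\newcommand{\sharpp}{\ensuremath{\#\mathsf{P}_1}}
\newcommand{\clE}{\mathsf{E}}
\newcommand{\clNE}{\mathsf{NE}}
\newcommand{\ioE}{\mathsf{io}\text{-}\mathsf{E}}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\unit}{\boldsymbol{\delta}}
\newcommand{\acc}{\mathsf{acc}}
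\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\Alt}{\mathsf{Alt}}
\newcommand{\Match}{\mathsf{Match}}

\title{Model Counting Dichotomies for Two-Variable Logic with\\ Universe-Independent and Presburger Monadic Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) takes time polynomial in the domain size for every fixed sentence of the two-variable logic \fotwo{}. This property, called domain-liftability, survives the addition of threshold and modulo counting quantifiers, which gives the logic \ctwomod{}. In this paper, we ask which other ways of counting can be added. We consider monadic generalized quantifiers, which impose an arbitrary condition on the numbers of witnesses of finitely many formulas, and we prove two dichotomies. The first covers all universe-independent quantifiers, those whose condition ignores the domain size. Each of them either is expressible by thresholds and congruences, or lets a weighted two-variable sentence simulate the linear order axiom at infinitely many domain sizes. Assuming $\clNE\not\subseteq\ioE$, an almost-everywhere form of $\clE\ne\clNE$, it follows that \ctwomod{} is the largest domain-liftable extension of \fotwo{} by such quantifiers. The second dichotomy needs no assumption and allows dependence on the domain size. For every Presburger-definable monadic quantifier, either the extended logic is domain-liftable, or WFOMC is \sharpp-hard for one fixed sentence with weights $\pm1$, and it is decidable which case applies. Both results rest on a determinant identity that cancels every non-transitive tournament.
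\end{abstract}

\section{Introduction}

In \emph{weighted first-order model counting} (WFOMC), one is given a sentence, weights for its predicates, and a number $n$, and must add up the weights of all models over a domain of $n$ elements. Exact inference in Markov logic networks and in related statistical relational models reduces to this problem~\cite{skolem}, and so do many questions of enumerative combinatorics. The rules in such models often count neighbors. A rule may say that a person smokes if at least three friends do, if an odd number of friends do, or if most friends do. The last of these reads
\[
\forall x:\Bigl(\mathsf{Most}\,y:\bigl(\mathit{fr}(x,y)\land \mathit{sm}(y),\ \mathit{fr}(x,y)\land\neg \mathit{sm}(y)\bigr)\Bigr)\to \mathit{sm}(x),
\]
where $\mathsf{Most}$ asserts that its first argument has more witnesses than its second.

A logic is \emph{domain-liftable} if WFOMC takes time polynomial in $n$ once the sentence and the weights are fixed. The two-variable fragment \fotwo{} is domain-liftable~\cite{vdb,skolem}, while three variables already give \sharpp-hard problems~\cite{beame}. Within two variables, counting has been added in stages: first one functionality constraint~\cite{kl}, then all threshold quantifiers, which give \ctwo{}~\cite{kuzelka}. Most recently, Sun, Klipfel, Ku\v{z}elka, Wang and Chang~\cite{sun} added modulo counting quantifiers and proved that the resulting logic \ctwomod{} is domain-liftable.

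These results do not say where the sequence ends. The algorithm of Sun et al.\ stores a bounded amount of information about the witness counts of each element, so it does not apply to ``most'' or to ``a prime number of''. That alone is no evidence of hardness. A linear order also gives each element an unbounded amount of information, namely its position, and yet the linear order axiom is domain-liftable~\cite{toth}. To locate the end of the sequence, one needs a lower bound that works for an arbitrary quantifier, about which nothing is known except that thresholds and congruences do not express it.

We prove such a lower bound. Call a quantifier \emph{periodic} if thresholds and congruences express it, and \emph{universe-independent} if it ignores the elements that satisfy none of its arguments. Given a tournament $L$, we guess a second tournament, apply the quantifier to the out-degrees of both, and give weight $-1$ to each pair on which they disagree. The total weight turns out to be a determinant. It vanishes unless $L$ is a linear order, and for a linear order it is the Gram determinant of a family of shifts of the quantifier. We then show that a universe-independent quantifier that is not periodic has $\Omega(n)$ linearly independent shifts for infinitely many $n$. At these sizes it can simulate any fixed number of linear order axioms, and several linear orders suffice to encode computations.

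The contributions of this paper are the following. All quantifiers in them are monadic.
\begin{itemize}
\item We prove that every universe-independent quantifier either is periodic or simulates the linear order axiom at infinitely many domain sizes, and never both (Theorem~\ref{thm:structure}). This is unconditional.
\item Assuming $\clNE\not\subseteq\ioE$, we show that an extension of \fotwo{} by universe-independent quantifiers is domain-liftable if and only if it is contained in \ctwomod{} (Theorem~\ref{thm:main}). In particular, under this assumption, the quantifier ``the number of witnesses lies in $S$'' preserves domain-liftability exactly when $S$ is ultimately periodic.
\item We prove \sharpp-hardness for every polynomial-time decidable universe-independent quantifier whose Hankel rank grows polynomially (Theorem~\ref{thm:dense}). This covers the primes, the squares and the powers of two as choices of $S$.
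\item For Presburger-definable quantifiers, which may depend on the domain size, we give a decidable dichotomy between domain-liftability and \sharpp-hardness (Theorem~\ref{thm:presburger}). Majority and equicardinality lie on the hard side.
\end{itemize}
The lower bounds use fixed sentences with weights $\pm1$ and no cardinality constraints. If the parity quantifier is available, they hold for unweighted counting. The upper bounds follow directly from the theorem of Sun et al.

Section~\ref{sec:related} discusses related work, and Section~\ref{sec:background} fixes definitions. Section~\ref{sec:simulation} constructs the simulation of linear orders, and Section~\ref{sec:hardness} derives hardness from it. Section~\ref{sec:classification} classifies the universe-independent quantifiers, and Section~\ref{sec:presburger} treats Presburger quantifiers. Section~\ref{sec:conclusion} concludes. Two lemmas with standard proofs are deferred to the appendices.

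\section{Related Work}\label{sec:related}

\paragraph{Domain-liftable fragments.}
The closest work is that of Sun et al.~\cite{sun}, which builds on the results for \fotwo{} and \ctwo{}~\cite{vdb,skolem,kuzelka}. They name ultimately periodic quantifiers as a next case to study. These are Boolean combinations of threshold and modulo quantifiers, so their theorem already covers them; our subject is the converse. Kuusisto and Lutz~\cite{kl} classified the prefix classes of first-order logic by the complexity of WFOMC. We keep two variables and vary the quantifiers instead.

\paragraph{Hardness of WFOMC.}
Beame et al.~\cite{beame} proved hardness for three variables by encoding a linear-time counting machine, which we also use. Kuang et al.~\cite{kuang} proved through tilings that \fotwo{} with two linear order axioms is \sharpp-hard; see also~\cite{ordered}. Their reduction uses counting quantifiers and cardinality constraints, which are removed by oracle calls with varying weights. We need fixed weights, and we cannot choose the domain size freely. Section~\ref{sec:hardness} therefore follows their plan with a different encoding, at the price of more orders.

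\paragraph{Generalized quantifiers in two-variable logic.}
Generalized quantifiers go back to A.~Mostowski~\cite{amostowski} and Lindstr\"om~\cite{lindstrom}. The monadic quantifiers expressible by thresholds and congruences are those recognized by finite automata~\cite{mmostowski}. Satisfiability for \fotwo{} is decidable with ultimately periodic quantifiers~\cite{bkt}, and undecidable with equicardinality~\cite{gor} or percentage quantifiers~\cite{bopt}. Recent work on Presburger quantification includes~\cite{blpt}. These results concern the existence of models and do not determine the complexity of counting them.

\paragraph{Hankel ranks and determinants.}
Finite Hankel rank has been studied as a property of logics with modulo counting by Kotek and Makowsky~\cite{km} and by Labai and Makowsky~\cite{lm}. The rank argument in Appendix~\ref{app:nosim} is in their spirit. The expansion of the Vandermonde determinant over tournaments appears in Gessel~\cite{gessel}, and turning it into a determinant of moments is the idea behind the classical identities of Heine and Andr\'eief. For sequences, our rank gap (Lemma~\ref{lem:jump}) is essentially the jump in linear complexity analyzed by Massey~\cite{massey}; we need it for arrays of any dimension. Cancellation by negative weights is familiar from Skolemization~\cite{skolem}.

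\section{Background}\label{sec:background}

We write $\nat=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. For a vector $\vecc$ over $\nat$, we denote its $i$-th entry by $\vecc[i]$, the sum of its entries by $|\vecc|$, and the multinomial coefficient by $\binom{|\vecc|}{\vecc}$. The $i$-th unit vector is $\unit_i$. A \emph{tournament} is an irreflexive relation that contains exactly one of $(a,b)$ and $(b,a)$ for all $a\ne b$. Linear orders are strict, so they are the transitive tournaments.

\subsection{Two-Variable Logic and Monadic Quantifiers}

Formulas of \fotwo{} use the variables $x$ and $y$, equality, and predicates of arity at most two. The logic \ctwomod{} adds the threshold quantifiers $\exists^{\ge k}$ and the modulo quantifiers $\exists^{=r,k}$. The latter state that the number of witnesses is congruent to $r$ modulo $k$.

\begin{definition}[Monadic quantifier]
A \emph{monadic quantifier} of width $m\ge1$ is a set $Q\subseteq\nat^{m+1}$, with coordinates numbered $0,\dots,m$. The formula $Q\,y:(\varphi_1,\dots,\varphi_m)$ is evaluated as follows. Put each value of $y$ into class $i$ if $\varphi_i$ is the first formula that it satisfies, and into class $0$ if it satisfies none. The formula is true if the vector of class sizes belongs to $Q$.
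\end{definition}

The formulas $\varphi_i$ may have $x$ free, and the roles of $x$ and $y$ may be exchanged. Every Lindstr\"om quantifier whose arguments are sets can be written in this form, by taking the Boolean atoms of its arguments as classes. From now on, ``quantifier'' means monadic quantifier. We write $\fotwo[Q]$ and $\ctwomod[Q]$ for the logics extended by $Q$, and likewise for a set of quantifiers. The indicator function of $Q$ is denoted by $q$. We call $Q$ \emph{polynomial-time decidable} if $q(\vecc)$ is computable in time polynomial in $|\vecc|$.

\begin{definition}[Universe-independent and periodic quantifiers]
A quantifier $Q$ is \emph{universe-independent} if $q(\vecc)$ does not depend on $\vecc[0]$. It is \emph{periodic} if there are $t,p\ge1$ such that $q(\vecc+p\unit_i)=q(\vecc)$ for all $i$ and all $\vecc$ with $\vecc[i]\ge t$.
\end{definition}

If $Q$ is periodic, then $q(\vecc)$ depends only on the numbers $\min(\vecc[i],t)$ and $\vecc[i]\bmod p$. Each use of $Q$ can then be replaced by a Boolean combination of threshold and modulo quantifiers, applied to the formulas that define the classes. Thus periodic quantifiers add nothing to \ctwomod{}.

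\begin{example}
For $S\subseteq\nat$, let $\exists^S$ be the quantifier of width one given by $\vecc[1]\in S$. It is universe-independent, and it is periodic exactly when $S$ is ultimately periodic. The quantifier $\mathsf{Most}$, given by $\vecc[1]>\vecc[2]$, and equicardinality, given by $\vecc[1]=\vecc[2]$, are universe-independent and not periodic. The percentage quantifier $\vecc[1]\ge\theta|\vecc|$, for a rational $0<\theta<1$, is neither universe-independent nor periodic.
\end{example}

\subsection{Weighted First-Order Model Counting}

A \emph{weighted sentence} is a sentence $\Gamma$ together with rational weights $w(P)$ and $\bar w(P)$ for each of its predicates. The weight of an interpretation is the product of $w(P)$ over its true ground atoms and of $\bar w(P)$ over its false ground atoms, where $P$ is the predicate of the atom.

\begin{definition}[WFOMC]
For a weighted sentence $\Gamma$, the number $\wfomc(\Gamma,n)$ is the total weight of the models of $\Gamma$ with domain $[n]$.
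\end{definition}

A weighted sentence is \emph{signed} if all its weights are $1$, except that $w(Z)=-1$ for some binary predicates $Z$, called \emph{sign predicates}. All sentences that we construct are signed.\footnote{Built-in equality is only a convenience. In \ctwo{} it is defined by $\forall x:\mathit{Eq}(x,x)$ and $\forall x\exists^{=1}y:\mathit{Eq}(x,y)$. In \fotwo{} it costs one further weight: take a reflexive symmetric predicate $\mathit{Eq}$ and an asymmetric subrelation of it with weight $-1/2$. Two distinct $\mathit{Eq}$-related elements then contribute the factor $1-1/2-1/2=0$.}

\subsection{Domain-Liftability and Hardness}

A logic is \emph{domain-liftable} if, for each of its weighted sentences $\Gamma$, the value $\wfomc(\Gamma,n)$ is computable in time polynomial in $n$.

\begin{fact}[{Sun et al.~\cite[Theorem~2]{sun}}]\label{fact:sun}
\ctwomod{} is domain-liftable.
\end{fact}

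The class \sharpp{} consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine with unary input~\cite{valiant}. Hardness refers to polynomial-time Turing reductions.

\begin{fact}[{Beame et al.~\cite{beame}; see also~\cite[Lemma~2.2]{kuang}}]\label{fact:beame}
There is a nondeterministic multi-tape machine that runs in linear time and whose number $\acc(\ell)$ of accepting paths on input $1^\ell$ is a \sharpp-hard function.
\end{fact}

Let $\clE$ and $\clNE$ denote deterministic and nondeterministic time $2^{O(N)}$ on inputs of length $N$. If every \sharpp{} function is computable in polynomial time, then $\clE=\clNE$~\cite{book}, and this is the usual evidence that \sharpp-hard problems are intractable. A language is in $\ioE$ if some language in $\clE$ agrees with it on all strings of length $N$, for infinitely many $N$. The hypothesis $\clNE\not\subseteq\ioE$ thus says that some language in $\clNE$ defeats every $\clE$ algorithm at all sufficiently large lengths. We assume it only in Theorem~\ref{thm:main}.

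\section{Simulating the Linear Order Axiom}\label{sec:simulation}

Throughout this section, $Q$ is an arbitrary quantifier of width $m$. We construct a sentence of $\fotwo[Q]$ that behaves like the linear order axiom inside any weighted count.

\subsection{Order Simulators}

\begin{definition}[Order simulator]
An \emph{order simulator} with \emph{multiplier} $\lambda$ is a weighted sentence $\Lambda(L)$, with a distinguished binary predicate $L$ of unit weights, that has the following property for every $n$. If $L$ is fixed to be a linear order of $[n]$, then the models of $\Lambda$ have total weight $\lambda(n)$. If $L$ is fixed to be any other relation, then they have total weight $0$. The simulator is \emph{active} at $n$ if $\lambda(n)\ne0$.
\end{definition}

Note that $\wfomc(\Lambda,n)=n!\,\lambda(n)$. Simulators can be used repeatedly. Let $\Gamma$ be a weighted sentence in which $L_1,\dots,L_s$ have unit weights, and let $\wfomc_{\mathrm{ord}}(\Gamma,n)$ be the total weight of its models in which all of $L_1,\dots,L_s$ are linear orders. If each copy of $\Lambda$ has its own fresh auxiliary predicates, then summing over those predicates first gives
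\begin{equation}\label{eq:modular}
\wfomc\bigl(\Gamma\land\Lambda(L_1)\land\dots\land\Lambda(L_s),\,n\bigr)=\lambda(n)^s\cdot\wfomc_{\mathrm{ord}}(\Gamma,n).
\end{equation}

\subsection{The Rank of a Quantifier}

A \emph{direction} is a pair $(i,j)$ of distinct classes in $\{0,\dots,m\}$. Fix a direction and integers $0\le k\le n$. Suppose that $n-k$ elements have been classified, with class sizes $\vecc$. If $d$ of the remaining $k$ elements go to class $i$ and the others go to class $j$, then the quantifier takes the value
\begin{equation}\label{eq:shift}
q_{k,d}(\vecc)=q\bigl(\vecc+d\unit_i+(k-d)\unit_j\bigr),\qquad \vecc\in\nat^{m+1},\ |\vecc|=n-k.
\end{equation}

\begin{definition}[Rank]
Let $\rho_{ij}(n)$ be the largest $k\le n$ for which the functions $q_{k,0},\dots,q_{k,k-1}$ are linearly independent over $\mathbb{R}$. The \emph{rank} of $Q$ at size $n$ is $\rho(n)=\max_{i\ne j}\rho_{ij}(n)$.
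\end{definition}

For $d<k'\le k$ we have $q_{k,d}(\vecc)=q_{k',d}(\vecc+(k-k')\unit_j)$. A linear dependence for $k'$ therefore gives one for $k$, and so independence holds for all $k\le\rho_{ij}(n)$. Now define the $k\times k$ matrix $G^{ij}_{n,k}$ and the number $\gamma_{n,k}$ by
\begin{equation}\label{eq:gram}
G^{ij}_{n,k}[d,d']=\sum_{|\vecc|=n-k}\binom{n-k}{\vecc}\,q_{k,d}(\vecc)\,q_{k,d'}(\vecc)\quad(0\le d,d'<k),
\qquad
\gamma_{n,k}=\sum_{i\ne j}\det G^{ij}_{n,k}.
\end{equation}
The empty determinant is $1$. Each $G^{ij}_{n,k}$ is the Gram matrix of the functions $q_{k,d}$ for a positive definite inner product. Hence
\begin{equation}\label{eq:positive}
\gamma_{n,k}\ge0\ \text{ for all }k\le n,\qquad\text{and}\qquad \gamma_{n,k}>0\ \text{ for all }k\le\rho(n).
\end{equation}

\begin{example}\label{ex:half}
For the parity quantifier, $q_{k,0}=q_{k,2}$, so $\rho(n)\le2$. For ``exactly half'', given by $\vecc[1]=\vecc[0]$, take $n$ even and $k\le n/2$. Then $G^{10}_{n,k}$ is diagonal with positive entries $\binom{n-k}{n/2-d}$, so $\rho(n)\ge n/2$.
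\end{example}

\subsection{Ordering a Subset}

Let $L$ be a tournament on the domain, and let $\alpha(x)$ be a quantifier-free formula that defines a set $A$. We introduce fresh binary predicates $T,C_0,\dots,C_m$, a fresh sign predicate $Z$, and a fresh nullary predicate $D_{ij}$ for each direction. For $R\in\{T,L\}$, a direction $(i,j)$ and a class $s$, put
\[
\varphi^{R,ij}_s(x,y)=
\begin{cases}
C_s(x,y)\lor\bigl(\alpha(y)\land R(x,y)\bigr)&\text{if }s=i,\\
C_s(x,y)\lor\bigl(\alpha(y)\land\neg R(x,y)\bigr)&\text{if }s=j,\\
C_s(x,y)&\text{otherwise.}
\end{cases}
\]
Let $\Ord(L,\alpha)$ be the conjunction of the following $\fotwo[Q]$ conditions.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item $T\subseteq A\times A$, and $T$ is a tournament on $A$.
\item $\forall x\forall y: Z(x,y)\leftrightarrow\bigl(T(x,y)\land L(y,x)\bigr)$.
\item If $x\in A$ and $y\notin A$, then exactly one of $C_0(x,y),\dots,C_m(x,y)$ holds. Otherwise none holds.
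\item Exactly one of the predicates $D_{ij}$ is true.
\item For every direction $(i,j)$ and for both $R=T$ and $R=L$,
\[
D_{ij}\to\forall x:\Bigl(\alpha(x)\to Q\,y:\bigl(\varphi^{R,ij}_1,\dots,\varphi^{R,ij}_m\bigr)\Bigr).
\]
\end{enumerate}
Thus each element of $A$ chooses its own classification of the elements outside $A$. It uses that classification twice, once together with its $T$-neighbors and once together with its $L$-neighbors.

\begin{lemma}\label{lem:local}
Fix a tournament $L$ on $[n]$ and the set $A$, and let $k=|A|$. The interpretations of the fresh predicates that satisfy $\Ord(L,\alpha)$ have total weight $\gamma_{n,k}$ if $L$ is transitive on $A$, and total weight $0$ otherwise.
\end{lemma}

\begin{proof}
Fix the direction $(i,j)$ selected by (O4), and write $G=G^{ij}_{n,k}$. It suffices to show that this direction contributes $\det G$ or $0$, respectively. For $a\in A$ and $R\in\{T,L\}$, let $d_R(a)\in\{0,\dots,k-1\}$ be the number of $b\in A$ with $R(a,b)$.

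First fix $T$ and sum over the predicates $C_s$. For $a\in A$, the formulas $\varphi^{R,ij}_0(a,y),\dots,\varphi^{R,ij}_m(a,y)$ partition the domain. If $a$ classifies the elements outside $A$ with class sizes $\vecc$, then (O5) holds at $a$ exactly when $q_{k,d_T(a)}(\vecc)=q_{k,d_L(a)}(\vecc)=1$. By~\eqref{eq:gram}, the element $a$ has $G[d_T(a),d_L(a)]$ valid choices. Different elements choose independently, and $Z$ is determined by $T$. The contribution is therefore
\begin{equation}\label{eq:sumT}
\sum_T(-1)^{|T\setminus L|}\prod_{a\in A}G[d_T(a),d_L(a)],
\end{equation}
where $T$ ranges over the tournaments on $A$.

Write $A=\{a_0,\dots,a_{k-1}\}$ and take a variable $z_a$ for each $a\in A$. Choosing $T$ amounts to keeping or reversing each edge of $L$ inside $A$, so
\begin{equation}\label{eq:vandermonde}
\sum_T(-1)^{|T\setminus L|}\prod_{a\in A}z_a^{d_T(a)}
=\prod_{(a,b)\in L\cap A^2}(z_a-z_b)
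=\pm\det\bigl(z_{a_s}^{\,d}\bigr)_{0\le d,s<k}
\end{equation}
by the Vandermonde identity. Apply to both sides the linear map that sends each monomial $\prod_a z_a^{e_a}$, with all $e_a<k$, to $\prod_aG[e_a,d_L(a)]$. The left side becomes~\eqref{eq:sumT}. By the Leibniz formula, the right side becomes
\begin{equation}\label{eq:det}
\pm\det\bigl(G[d,d_L(a_s)]\bigr)_{0\le d,s<k}.
\end{equation}

A tournament with pairwise distinct out-degrees is transitive. Indeed, its out-degrees are $0,\dots,k-1$, so one vertex has an edge to all others, and we may delete it and use induction. Hence, if $L$ is not transitive on $A$, two columns in~\eqref{eq:det} coincide and the determinant is $0$.

If $L$ is transitive on $A$, number the elements so that $d_L(a_s)=s$. The product in~\eqref{eq:vandermonde} is then $\prod_{r<s}(z_{a_s}-z_{a_r})$, so the sign is $+$, and~\eqref{eq:det} equals $\det G$.
\end{proof}

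\subsection{Ordering the Whole Domain}

Lemma~\ref{lem:local} gives a nonzero weight only for sets of size at most $\rho(n)$. Transitivity is a condition on triples, however, so it can be tested on small parts of the domain.

\begin{theorem}\label{thm:simulation}
For every quantifier $Q$ and every $0<\varepsilon\le1$, the logic $\fotwo[Q]$ contains a signed order simulator that is active at every $n\ge6/\varepsilon$ with $\rho(n)\ge\varepsilon n$. If $Q$ is polynomial-time decidable, then the multiplier is computable in time polynomial in $n$.
\end{theorem}

\begin{proof}
Let $r=\lceil6/\varepsilon\rceil$. The sentence $\Lambda(L)$ states that $L$ is a tournament and that fresh unary predicates $B_1,\dots,B_r$ partition the domain into possibly empty blocks. For each three-element set $I\subseteq[r]$, it also contains a copy of $\Ord\bigl(L,\bigvee_{s\in I}B_s\bigr)$ with its own fresh predicates.

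A tournament that is not transitive has a directed triangle. For every partition, this triangle lies in the union of some three blocks, so the partition contributes $0$ by Lemma~\ref{lem:local}. If $L$ is a linear order, the same lemma gives the total weight
\[
\lambda(n)=\sum_{\vecb\in\nat^r:\,|\vecb|=n}\binom{n}{\vecb}\prod_{I\subseteq[r],\,|I|=3}\gamma_{n,\,\sum_{s\in I}\vecb[s]},
\]
which does not depend on $L$. Thus $\Lambda$ is an order simulator.

By~\eqref{eq:positive}, no term of this sum is negative. Suppose that $n\ge r$ and $\rho(n)\ge\varepsilon n$. In a balanced partition, any three blocks contain at most $3\lceil n/r\rceil\le6n/r\le\rho(n)$ elements, so the corresponding term is positive. Finally, this sum and the sums in~\eqref{eq:gram} have polynomially many terms, and integer determinants are computable in polynomial time.
\end{proof}

\section{Hardness from Order Simulators}\label{sec:hardness}

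We next construct a signed \fotwo{} sentence over several linear orders. Its count at any single size $n$ reveals $\acc(\ell)$ for all $\ell$ up to a fixed power of $n$. In the first two subsections, the predicates designated as orders range over linear orders only, and one of them is written $<$.

\subsection{Order-Preserving Bijections}

Let $U$ and $V$ be disjoint sets defined by \fotwo{} formulas, listed as $u_1<u_2<\cdots$ and $v_1<v_2<\cdots$, and let $R$ be the rest of the domain. With two fresh orders $K,K'$ and a fresh sign predicate $Z$, let $\Alt(K;U,V)$ be the conjunction of the following \fotwo{} conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $K$ agrees with $<$ inside each of $U$, $V$ and $R$, and it places $U\cup V$ before $R$.
\item In $K$, every element of $V$ comes after some element of $U$, and every element of $U$ comes before some element of $V$.
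\item $K'$ agrees with $K$ on every pair that lies neither inside $U$ nor inside $V$.
\item $\forall x\forall y: Z(x,y)\leftrightarrow\bigl(K(x,y)\land K'(y,x)\bigr)$.
\end{enumerate}
Let $\Match(F;U,V)$ be the conjunction of $\Alt(K_1;U,V)$, $\Alt(K_2;V,U)$ and
\[
\forall x\forall y: F(x,y)\leftrightarrow\bigl(U(x)\land V(y)\land K_1(x,y)\land K_2(y,x)\bigr).
\]
This sentence has four fresh orders and two fresh sign predicates.

\begin{lemma}\label{lem:match}
Fix $<$, $U$, $V$ and $F$. The interpretations of the fresh predicates that satisfy $\Match(F;U,V)$ have total weight $1$ if $F$ is an order-preserving bijection from $U$ to $V$, and total weight $0$ otherwise.
\end{lemma}

\begin{proof}
Fix an order $K$ that satisfies (A1) and (A2). It splits $U\cup V$ into maximal runs of elements of $U$ and of elements of $V$. Two different runs of one set are separated by an element of the other set. Hence the orders $K'$ allowed by (A3) are exactly those obtained by permuting each run, and the weight of $K'$ is the product of the signs of these permutations. On a run with at least two elements, the signs sum to $0$. The sum over $K'$ is therefore $1$ if all runs are singletons, and $0$ otherwise.

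By (A2), all runs are singletons exactly when $|U|=|V|$ and $K$ lists $u_1,v_1,u_2,v_2,\dots$ and then $R$. So nothing survives if $|U|\ne|V|$. If $|U|=|V|$, the only surviving $K_1$ begins with $u_1,v_1,u_2,v_2,\dots$, and the only surviving $K_2$ begins with $v_1,u_1,v_2,u_2,\dots$. Then $K_1(u_a,v_b)$ means $a\le b$, and $K_2(v_b,u_a)$ means $b\le a$. Thus $F$ must consist of the pairs $(u_a,v_a)$.
\end{proof}

\subsection{Encoding Tilings}

A \emph{tiling system} has a finite set $\mathcal T$ of tiles and a horizontal and a vertical compatibility relation. Each tile carries some of the flags \emph{top}, \emph{bottom}, \emph{left} and \emph{right}. A \emph{tiling} fills a nonempty rectangle with tiles so that neighbors are compatible and each tile carries exactly the flags of the borders on which it lies. The next lemma is the usual encoding of computations; see Appendix~\ref{app:tiling}.

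\begin{lemma}\label{lem:tiling}
There are a tiling system and an integer $\kappa$ such that, for every $\ell\ge2$, exactly $\acc(\ell)$ tilings have $\ell$ columns, and each of them has at most $\ell^\kappa$ cells.
\end{lemma}

Fix this system and an integer $b$ with $2^b>|\mathcal T|$. We write a tiling row by row into a set $X$ and keep a copy in a set $Y$. Neighboring cells are then compared through shifted bijections from $X$ to $Y$. There is one unary predicate for each tile. Let $\Theta$ be the conjunction of the following conditions, all expressible in \fotwo{} with the help of $<$.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $X$ and $Y$ are disjoint and nonempty, and both $X$ and $X\cup Y$ are initial segments of $<$. Each element of $X\cup Y$ carries exactly one tile, and the other elements carry none.
\item The elements of $X$ flagged top form a nonempty initial segment $X_{\mathrm{top}}$ of $X$. The elements of $Y$ flagged bottom form a final segment $Y_{\mathrm{bot}}$ of $Y$.
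\item $\Match(F_0;X,Y)$, $\Match(F_1;X\setminus\{\min X\},Y\setminus\{\max Y\})$ and $\Match(F_2;X\setminus X_{\mathrm{top}},Y\setminus Y_{\mathrm{bot}})$ hold, each with its own fresh predicates.
\item Elements related by $F_0$ carry the same tile.
\item Within $X_{\mathrm{top}}$, exactly the first element is flagged left and exactly the last is flagged right. Elements related by $F_2$ agree on these two flags. The last element of $X$ is flagged right.
\item If $F_1(x,y)$ holds and $y$ is not flagged right, then the tile of $y$ may stand to the left of the tile of $x$. If $F_2(x,y)$ holds, then the tile of $y$ may stand above the tile of $x$.
\item For fresh binary predicates $E_1,\dots,E_b$, each $E_s(x,y)$ implies $x\in X_{\mathrm{top}}$.
\end{enumerate}
The sentence $\Theta$ is signed and has $1+3\cdot4=13$ orders.

\begin{lemma}\label{lem:theta}
From $n$ and $\wfomc_{\mathrm{ord}}(\Theta,n)$ one can compute, in time polynomial in $n$, the value $\acc(\ell)$ for every $\ell\ge2$ with $2\ell^\kappa\le n$.
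\end{lemma}

\begin{proof}
Fix one of the $n!$ choices of $<$, and sum over the fresh predicates of (T3). By Lemma~\ref{lem:match}, we are left to count the interpretations in which $F_0,F_1,F_2$ are order-preserving bijections. Write $X=\{x_1<\dots<x_N\}$, $Y=\{y_1<\dots<y_N\}$ and $\ell=|X_{\mathrm{top}}|$. Then $|Y_{\mathrm{bot}}|=\ell$, and
\[
F_0=\{(x_s,y_s)\}_{s\le N},\qquad F_1=\{(x_{s+1},y_s)\}_{s\le N-1},\qquad F_2=\{(x_{s+\ell},y_s)\}_{s\le N-\ell}.
\]
By (T4), the sets $X$ and $Y$ carry the same sequence of tiles. By (T5), position $s$ is flagged left exactly when $s\equiv1\pmod\ell$, it is flagged right exactly when $s\equiv0\pmod\ell$, and $\ell$ divides $N$. By (T2) and (T6), the sequence is then a tiling with $\ell$ columns, read row by row.

Conversely, each tiling with $\ell$ columns and at most $n/2$ cells determines all remaining predicates except $E_1,\dots,E_b$, for which (T7) leaves $2^{b\ell n}$ choices. If $\tau_n(\ell)$ denotes the number of these tilings, then
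\[
\wfomc_{\mathrm{ord}}(\Theta,n)=n!\sum_{\ell\ge1}\tau_n(\ell)\,2^{b\ell n}.
\]
Since $\tau_n(\ell)<(|\mathcal T|+1)^n\le2^{bn}$, the numbers $\tau_n(\ell)$ are the digits of the sum in base $2^{bn}$. By Lemma~\ref{lem:tiling}, $\tau_n(\ell)=\acc(\ell)$ in the stated range.
\end{proof}

\subsection{Complexity Consequences}

For a signed order simulator $\Lambda$, let $\Theta_\Lambda$ be the conjunction of $\Theta$ with one copy of $\Lambda$ for each of its $13$ orders. This is an ordinary signed sentence, with no axioms. Call a set of sizes \emph{dense} if there is a polynomial $\pi$ such that the set meets $[N,\pi(N)]$ for every $N$.

\begin{lemma}\label{lem:hard}
Let $\Lambda$ be a signed order simulator.
\begin{enumerate}[label=(\alph*)]
\item If its active sizes are dense and its multiplier is computable in polynomial time, then $\wfomc(\Theta_\Lambda,\cdot)$ is \sharpp-hard.
\item If it is active at infinitely many sizes, and both $\wfomc(\Lambda,\cdot)$ and $\wfomc(\Theta_\Lambda,\cdot)$ are computable in polynomial time, then $\clNE\subseteq\ioE$.
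\end{enumerate}
\end{lemma}

\begin{proof}
At an active size $n$, equation~\eqref{eq:modular} gives $\wfomc_{\mathrm{ord}}(\Theta,n)=\wfomc(\Theta_\Lambda,n)/\lambda(n)^{13}$. The constants $\acc(0)$ and $\acc(1)$ can be built into any algorithm.

(a) To compute $\acc(\ell)$, find the least active $n\ge2\ell^\kappa$, query $\wfomc(\Theta_\Lambda,n)$, and apply Lemma~\ref{lem:theta}.

(b) Fix a language in $\clNE$ and a machine for it. Identify a binary string $s$ with the integer $\nu$ whose binary expansion is $1s$. As a function of $1^\nu$, the number of accepting paths on $s$ belongs to \sharpp{}. By Fact~\ref{fact:beame}, membership of $s$ can thus be decided in time $2^{O(|s|)}$ with an oracle for $\acc$. Queries are unary, so there is an integer $a\ge1$ such that every query $\ell$ on a nonempty input $s$ satisfies $2\ell^\kappa\le2^{a|s|}$.

Now consider the following algorithm. On input $s$, it computes $\lambda(n)=\wfomc(\Lambda,n)/n!$ for all $n$ with $2^{a|s|}\le n<2^{a(|s|+1)}$. If none of these sizes is active, it rejects. Otherwise it takes an active one, answers all oracle queries by Lemma~\ref{lem:theta}, and so decides $s$ correctly. The running time is $2^{O(|s|)}$. The intervals searched for the different lengths cover all large integers, so infinitely many of them contain an active size. At each such length, the algorithm is correct on every input.
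\end{proof}

With the parity quantifier, the negative weights can be removed.

\begin{lemma}\label{lem:unweighted}
For every signed sentence $\Gamma$ of $\fotwo[Q]$ there is a sentence of $\ctwomod[Q]$ that has exactly $\wfomc(\Gamma,n)+2^{g(n)}$ models over $[n]$, where $g(n)$ is the number of ground atoms of the predicates of $\Gamma$.
\end{lemma}

\begin{proof}
A binary predicate $Z$ has an odd number of true atoms exactly when $\exists^{=1,2}x\,\exists^{=1,2}y:Z(x,y)$ holds. Hence some \ctwomod{} sentence $\mathit{Neg}$ holds exactly in the interpretations of weight $-1$. With a fresh nullary predicate $P$, take
$(P\land\Gamma\land\neg\mathit{Neg})\lor(\neg P\land\neg(\Gamma\land\mathit{Neg}))$.
\end{proof}

\section{Classifying Universe-Independent Quantifiers}\label{sec:classification}

Theorem~\ref{thm:simulation} requires rank linear in $n$. We now show that a universe-independent quantifier cannot avoid linear rank unless it is periodic.

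\subsection{A Gap in the Rank}

Let $Q$ be universe-independent of width $m$. We drop coordinate $0$ and regard $q$ as a function on $\nat^m$. For $i\in[m]$, let $\sigma_i$ be the shift operator, $(\sigma_if)(\vecc)=f(\vecc+\unit_i)$. These operators commute. For $1\le k\le n$, the definition of rank in direction $(i,0)$ becomes
\begin{equation}\label{eq:recurrence}
\rho_{i0}(n)<k\iff
\begin{array}{l}
\text{some real polynomial $P\ne0$ of degree less than $k$}\\
\text{satisfies $(P(\sigma_i)q)(\vecc)=0$ for all $|\vecc|\le n-k$.}
\end{array}
\end{equation}
We call $\eta(n)=\max_{i\in[m]}\rho_{i0}(n)$ the \emph{Hankel rank} of $Q$. A size $n$ is \emph{rich} if $\rho(n)\ge n/(4m)$.

The key observation is that the first failure of a short recurrence produces a rich size.

\begin{lemma}\label{lem:jump}
Let $i\in[m]$, let $P$ have degree less than $k$, and suppose that $f=P(\sigma_i)q$ is not identically zero. Let $t=\min\{|\vecc|:f(\vecc)\ne0\}$. If $t>2k$, then $2t$ is rich.
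\end{lemma}

\begin{proof}
Choose $\vecc$ with $|\vecc|=t$ and $f(\vecc)\ne0$, and choose $j\in[m]$ with $\vecc[j]\ge t/m$. Put $k'=\lceil t/(2m)\rceil$. Suppose that $2t$ is not rich, so that $\rho_{j0}(2t)<k'$. By~\eqref{eq:recurrence}, there is a monic polynomial $P'$ of degree $e<k'$ such that $g=P'(\sigma_j)q$ vanishes at all vectors of norm at most $2t-k'$.

Since $e<t/(2m)\le\vecc[j]$, the vector $\vecc'=\vecc-e\unit_j$ lies in $\nat^m$. The shifts commute, so
\[
(P'(\sigma_j)f)(\vecc')=(P(\sigma_i)g)(\vecc').
\]
The left side is $f(\vecc)$ plus a combination of values of $f$ at vectors of norm less than $t$. It therefore equals $f(\vecc)\ne0$. The right side is a combination of values of $g$ at vectors of norm at most $t+k-1$. Since $k<t/2$ and $k'-1<t/2$, this norm is at most $2t-k'$. So the right side is $0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $Q$ be universe-independent.
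\begin{enumerate}[label=(\alph*)]
\item If $Q$ is not periodic, then infinitely many sizes are rich.
\item If $\eta(n)\ge k\ge1$, then some size in $[3k,3n]$ is rich.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $k\ge1$ and that $3k$ is not rich. Then $\rho(3k)<k$. By~\eqref{eq:recurrence}, for each $i\in[m]$ there is a polynomial $P_i\ne0$ of degree less than $k$ such that $f_i=P_i(\sigma_i)q$ vanishes whenever $|\vecc|\le2k$. If $f_i$ is not identically zero, let $t_i$ be the least norm at which it is nonzero. Then $t_i>2k$, and $2t_i$ is rich by Lemma~\ref{lem:jump}.

(a) If only finitely many sizes are rich, choose $k$ so that no size from $3k$ on is rich. Then every $f_i$ is identically zero. Along every line of $\nat^m$ parallel to an axis, each value of $q$ is thus a fixed linear function of the $k$ preceding values. These values are $0$ or $1$, so two of the first $2^k+1$ windows of length $k$ coincide. The line is therefore periodic from position $2^k$ on, with period at most $2^k$. Hence $Q$ is periodic with $t=2^k$ and $p=(2^k)!$.

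(b) If $3k$ is rich, we are done, because $k\le n$. Otherwise choose $i$ with $\rho_{i0}(n)\ge k$. By~\eqref{eq:recurrence}, $f_i$ is nonzero at some vector of norm at most $n-k$. So $2k<t_i\le n$, and $2t_i$ is a rich size in the required interval.
\end{proof}

\subsection{The Dichotomy}

Periodic quantifiers cannot simulate orders. This follows from the next lemma, proved in Appendix~\ref{app:nosim}.

\begin{lemma}\label{lem:nosim}
An order simulator in \ctwomod{} is active at only finitely many sizes.
\end{lemma}

\begin{theorem}\label{thm:structure}
For every universe-independent monadic quantifier $Q$, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $Q$ is periodic.
\item $\fotwo[Q]$ contains a signed order simulator that is active at infinitely many sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
If $Q$ is not periodic, combine Lemma~\ref{lem:gap}(a) with Theorem~\ref{thm:simulation} for $\varepsilon=1/(4m)$. If $Q$ is periodic, every sentence of $\fotwo[Q]$ can be rewritten in \ctwomod{}, and Lemma~\ref{lem:nosim} excludes (b).
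\end{proof}

We can now state the main result. It places no computability requirement on the quantifiers.

\begin{theorem}\label{thm:main}
Assume $\clNE\not\subseteq\ioE$. For every set $\mathcal Q$ of universe-independent monadic quantifiers, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item Every quantifier in $\mathcal Q$ is periodic.
\item Every sentence of $\fotwo[\mathcal Q]$ is equivalent to a \ctwomod{} sentence over the same predicates.
\item $\fotwo[\mathcal Q]$ is domain-liftable.
\item For every sentence of $\ctwomod[\mathcal Q]$, the unweighted number of models is computable in time polynomial in the domain size.
\end{enumerate}
In particular, $\fotwo[\exists^S]$ is domain-liftable if and only if $S$ is ultimately periodic.
\end{theorem}

\begin{proof}
Periodic quantifiers can be rewritten in \ctwomod{}, so (1) implies (2). By Fact~\ref{fact:sun}, (2) implies (3) and (1) implies (4).

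Suppose that some $Q\in\mathcal Q$ is not periodic, and take the simulator $\Lambda$ of Theorem~\ref{thm:structure}. If (3) holds, then $\wfomc(\Lambda,\cdot)$ and $\wfomc(\Theta_\Lambda,\cdot)$ are computable in polynomial time. By Lemma~\ref{lem:unweighted}, the same is true if (4) holds. In either case, Lemma~\ref{lem:hard}(b) gives $\clNE\subseteq\ioE$, contrary to the assumption.
\end{proof}

\begin{remark}
Universe independence cannot simply be dropped. The quantifier ``the domain size is prime'' is not periodic, but it is constant at each size and so preserves domain-liftability. On the other hand, any quantifier $Q$ may be restricted to a definable subset, as in ``half of the friends of $x$''. Its restricted form is the quantifier $\nat\times Q$, which is universe-independent and is periodic exactly when $Q$ is. Theorem~\ref{thm:main} therefore classifies \emph{all} monadic quantifiers in any language that allows such restrictions.
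\end{remark}

\subsection{Quantifiers of Polynomial Hankel Rank}

If the gaps of an infinite set $S$ grow very fast, then $\exists^S$ agrees with a fixed combination of thresholds over very long ranges of domain sizes. This is why Theorem~\ref{thm:main} uses an almost-everywhere hypothesis. A growth condition on the Hankel rank gives ordinary hardness.

\begin{theorem}\label{thm:dense}
Let $Q$ be universe-independent and polynomial-time decidable. Suppose that $\eta(n)\ge n^\xi$ for some $\xi>0$ and all large $n$. Then WFOMC is \sharpp-hard for a fixed signed sentence of $\fotwo[Q]$, and unweighted model counting is \sharpp-complete for a fixed sentence of $\ctwomod[Q]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}(b), the interval $[3k,3\lceil k^{1/\xi}\rceil]$ contains a rich size for every large $k$. The simulator of Theorem~\ref{thm:simulation} with $\varepsilon=1/(4m)$ is thus active on a dense set. Apply Lemma~\ref{lem:hard}(a) and Lemma~\ref{lem:unweighted}. The unweighted problem belongs to \sharpp{} because a model can be guessed and checked in polynomial time.
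\end{proof}

\begin{example}[Squares and powers of two]
Consider $\exists^S$. Suppose that $s\in S$, that none of $s+1,\dots,s+k-1$ is in $S$, and that $k-1\le s\le n-k$. If $P\ne0$ has degree less than $k$ and lowest term $\beta z^d$, then $(P(\sigma_1)q)(s-d)=\beta\ne0$. Hence $\eta(n)\ge k$. This gives $\eta(n)=\Omega(\sqrt n)$ for the squares and $\eta(n)=\Omega(n)$ for the powers of two.
\end{example}

\begin{example}[Primes]
If $S$ is the set of primes, then $\eta(n)\ge k$ whenever $n\ge3k^2$. Otherwise take $P$ as in~\eqref{eq:recurrence} and a prime $p\in[k,2k]$. Let $R(z)=\prod_\zeta(z-\zeta^p)$, where $\zeta$ runs over the nonzero complex roots of $P$ with multiplicity. Then $P$ divides $z^pR(z^p)$, and the quotient has degree at most $pk\le n-k$. Hence $(\sigma_1^pR(\sigma_1^p)q)(0)=0$. But $p$ is the only prime multiple of $p$, so this value equals $R(0)\ne0$.
\end{example}

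\section{Extension to Presburger Quantifiers}\label{sec:presburger}

A \emph{Presburger quantifier} is a set $Q\subseteq\nat^{m+1}$ definable in $(\nat,+,\le)$. It may depend on the domain size, as percentage quantifiers do. We use the classical facts that Presburger arithmetic is decidable and that its definable sets are semilinear~\cite{gs}. Definable subsets of $\nat$ are therefore ultimately periodic. By effective quantifier elimination, $Q$ is a Boolean combination of $\beta\ge1$ linear inequalities and of linear congruences whose moduli divide some $p\ge1$. In particular, $Q$ is polynomial-time decidable.

A \emph{defect} in direction $(i,j)$ is a vector $\vecc\in\nat^{m+1}$ with $\vecc[j]\ge p$ and $q(\vecc)\ne q(\vecc+p\unit_i-p\unit_j)$. Its \emph{depth} is $\min(\vecc[i],\vecc[j])$.

\begin{lemma}\label{lem:bounded}
If the depths of all defects are bounded, then $Q$ is periodic.
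\end{lemma}

\begin{proof}
Let all depths be less than $t$. Call a coordinate of a vector \emph{large} if it is at least $t$. The \emph{type} of a vector records which coordinates are large, their residues modulo $p$, and the exact values of the others.

Let $\vecc\ne\vecc'$ have the same type and the same norm. Then there are large coordinates $i,j$ with $\vecc[i]+p\le\vecc'[i]$ and $\vecc[j]-p\ge\vecc'[j]$. The vector $\vecc$ is not a defect in direction $(i,j)$, since its depth would be at least $t$. So $\vecc+p\unit_i-p\unit_j$ has the same type, norm and value of $q$ as $\vecc$, and it is closer to $\vecc'$. By induction, $q(\vecc)=q(\vecc')$.

Thus $q$ depends only on the type and the norm. For each of the finitely many types, the norms of its members in $Q$ form a definable subset of $\nat$. Choose a common threshold $t'\ge t$ and a common period $p'$, divisible by $p$, for these sets. Adding $p'$ to a coordinate that is at least $t'$ then preserves membership in $Q$.
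\end{proof}

\begin{lemma}\label{lem:unbounded}
If the depths of the defects are unbounded, then there is an $\varepsilon>0$ such that $\rho(n)\ge\varepsilon n$ for all $n$ in some infinite arithmetic progression.
\end{lemma}

\begin{proof}
Fix a direction $(i,j)$ with unbounded depths. The pairs (norm, depth) of its defects form a semilinear set, and some linear component of this set has a period with positive second coordinate. The first coordinate of that period is positive too, because depth never exceeds norm. So there are $n_0$ and $a\ge1$ such that, for every $s$, some defect $\vecc$ has norm $n=n_0+as$ and depth at least $s$. We show that $\rho(n)\ge k$ for $k=\lfloor(s-p)/(p\beta)\rfloor$ whenever $k\ge1$. This proves the lemma after finitely many values of $s$ are discarded.

Put $g(u)=q(\vecc+u\unit_i-u\unit_j)$ for $-s\le u\le s$, and $f(u)=g(u+p)-g(u)$ for $-s\le u\le s-p$. Along this line each congruence has period $p$, and each inequality changes its truth value at most once. Hence $f$ has at most $p\beta$ nonzero values, and $f(0)\ne0$. Start at $0$ and keep moving right to the next nonzero value as long as it is less than $k$ steps away. There are at most $p\beta-1$ moves, so we stop at some $u\ge0$ with
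\[
u+k\le p\beta k\le s-p,\qquad f(u)\ne0,\qquad f(u+1)=\dots=f(u+k-1)=0.
\]

Suppose that $\sum_{d<k}\mu_dq_{k,d}=0$ with some $\mu_d\ne0$. For $-s\le v\le s-k$, the vector $\vecc+v\unit_i-(v+k)\unit_j$ is nonnegative and has norm $n-k$. Evaluating the relation there gives $\sum_d\mu_dg(v+d)=0$. Subtracting the equations for $v+p$ and $v$ yields
\[
\sum_{d<k}\mu_df(v+d)=0\qquad\text{for }-s\le v\le s-k-p.
\]
Let $d_0$ be the least index with $\mu_{d_0}\ne0$. The value $v=u-d_0$ lies in this range and gives $\mu_{d_0}f(u)=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:presburger}
Let $Q$ be a Presburger quantifier. If $Q$ is periodic, then $\ctwomod[Q]$ is domain-liftable. Otherwise WFOMC is \sharpp-hard for a fixed signed sentence of $\fotwo[Q]$, and unweighted model counting is \sharpp-complete for a fixed sentence of $\ctwomod[Q]$. Given a formula that defines $Q$, it is decidable whether $Q$ is periodic.
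\end{theorem}

\begin{proof}
The periodic case follows from Fact~\ref{fact:sun}. If $Q$ is not periodic, the depths are unbounded by Lemma~\ref{lem:bounded}. Lemma~\ref{lem:unbounded} and Theorem~\ref{thm:simulation} then give a simulator that is active on an infinite arithmetic progression, which is a dense set. Hardness and completeness follow as in Theorem~\ref{thm:dense}.

By Lemma~\ref{lem:nosim}, no such simulator exists when $Q$ is periodic. So $Q$ is periodic exactly when the depths are bounded, and this is a sentence of Presburger arithmetic. (The decidability of periodicity is also a classical result~\cite{gs2}.)
\end{proof}

\begin{remark}
Sun et al.~\cite{sun} ask how far the dependence of WFOMC on the counting parameters can be reduced. On a domain of even size $n$, the quantifier ``exactly half'' of Example~\ref{ex:half} is $\exists^{=n/2}$. By Theorem~\ref{thm:presburger}, there is thus a fixed sentence with a placeholder $\exists^{=k}$ whose WFOMC is \sharpp-hard when $n$ and $k$ are both given in unary. A running time polynomial in both would imply $\clE=\clNE$.
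\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that every universe-independent monadic quantifier beyond thresholds and congruences can simulate the linear order axiom at infinitely many domain sizes. Assuming $\clNE\not\subseteq\ioE$, this makes \ctwomod{} the largest domain-liftable logic obtained from \fotwo{} by adding such quantifiers. For Presburger quantifiers, the same boundary separates polynomial time from \sharpp-hardness without any assumption.

Three questions remain open here. Our unweighted lower bounds use the parity quantifier, and we do not know whether they hold for $\fotwo[Q]$ alone for every non-periodic universe-independent $Q$. We have not classified the quantifiers that are neither universe-independent nor Presburger-definable, whose rank may grow arbitrarily slowly. Finally, quantifiers that bind pairs of elements behave differently, since cardinality constraints on binary predicates are domain-liftable~\cite{kuzelka}, and they would need a separate classification.

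\appendix

\section{From Computations to Tilings}\label{app:tiling}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
The machine of Fact~\ref{fact:beame} uses linear space. Store its tapes on separate tracks of one tape, with a constant number of symbols in each cell, and simulate each of its steps by deterministic sweeps and one nondeterministic choice. This gives a polynomial-time one-tape machine with $\acc(\ell)$ accepting paths that never leaves its $\ell\ge2$ input cells, the first and last of which are marked. We may assume that the head starts on the first cell and moves in every step, that the initial state is not accepting, and that accepting states have no transitions.

A tile describes one cell during one step. It records its border flags, the transition executed in the step, and the content of the cell before and after the step. The content includes the state if the head is on the cell. There are three kinds of tiles.
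\begin{itemize}
\item In a \emph{source} tile, the old content has the state and symbol read by the transition. The new content has the written symbol and no head.
\item In a \emph{target} tile, the old content has no head. The new content has the same symbol and the new state of the transition.
\item In an \emph{idle} tile, the content has no head and does not change.
\end{itemize}
Horizontal neighbors must record the same transition. If that transition moves right, the left neighbor is a source exactly when the right neighbor is a target, and symmetrically if it moves left. We omit the tiles that would send or receive the head across a left or right border. For vertical neighbors, the new content of the upper tile must equal the old content of the lower tile. A tile flagged top has the initial content of its cell as its old content, and this is determined by its left and right flags. A tile flagged bottom records a transition into an accepting state.

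By induction on the rows, each row has exactly one source and one target and describes a legal step from the configuration reached so far. Tilings with $\ell$ columns therefore correspond bijectively to accepting paths on $1^\ell$. The number of rows is the running time, so the number of cells is at most $\ell^\kappa$ for a suitable $\kappa$.
\end{proof}

\section{Thresholds and Congruences Do Not Simulate Orders}\label{app:nosim}

\begin{proof}[Proof of Lemma~\ref{lem:nosim}]
Let $\Lambda(L)$ be an order simulator in \ctwomod{} that is active at $n$. Call a ground atom over $[n]$ \emph{crossing} if it has one odd and one even argument, and \emph{inner} otherwise. Let $M$ be the matrix whose rows are the assignments to the crossing atoms of $L$ and whose columns are the assignments to the inner atoms of $L$. Each entry is the total weight of the models of $\Lambda$ with the resulting relation $L$. We bound the rank of $M$ from both sides.

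There are $\lceil n/2\rceil!\,\lfloor n/2\rfloor!$ linear orders whose elements alternate odd, even, odd, and so on. In such an order, consecutive elements have different parity, so no other linear order has the same crossing atoms. Distinct orders of this family also have distinct inner atoms. Their rows and columns thus form $\lambda(n)$ times an identity matrix, and $M$ has rank at least $\lceil n/2\rceil!\,\lfloor n/2\rfloor!$.

For the upper bound, write all quantifiers of $\Lambda$ as threshold or modulo quantifiers. Let $t$ exceed every threshold, and let $p$ be a common multiple of the moduli. The \emph{summary} of an interpretation records two kinds of data. The first is the truth value, at every element, of every subformula with at most one free variable. The second is, for every quantified subformula and every element $a$, the number of its witnesses at $a$ whose parity differs from that of $a$. This number is stored only up to the threshold $t$ and modulo $p$. There are $2^{O(n)}$ candidate summaries.

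By induction on subformulas, a candidate is the summary of an interpretation exactly when two tests succeed. First, the recorded numbers must agree with those computed from the crossing atoms and the recorded truth values. Second, each recorded truth value must agree with the one computed from the inner atoms, the recorded numbers, and the recorded values of proper subformulas. For a fixed candidate, the first test involves only crossing atoms and the second only inner atoms. Weights are products over atoms, so each candidate that declares $\Lambda$ true contributes a matrix of rank at most one to $M$. Hence $M$ has rank $2^{O(n)}$.

The two bounds are compatible for only finitely many $n$.
\end{proof}

\end{document}
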